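Claude

*Autonomous unpublished manuscript*

UDC 519.8

# ON FINDING A MINIMAX FROM THE ACTIVE FUNCTIONS ALONE

**Abstract.** We minimize the maximum of $N$ strictly convex $C^1$ functions of $n$ variables under $N_1$ convex $C^1$ constraints, assuming Slater's condition and bounded level sets. The line search is exact, and the direction depends only on the subdifferential and the normal cone at the current point. A rule of this kind that always converges exists if and only if $N+N_1\le2$, or $n=1$, or $(n,N)=(2,1)$. For the unconstrained maximum of two functions with $n\ge2$, steepest descent fails, but a rule built from a tournament converges. The least number of search lines that a convergent rule can then use at points of differentiability equals the Schütte number $s(n-1)$.

**1°.** Consider the minimization of
$$\varphi(X)=\max_{1\le i\le N}f_i(X)\quad\text{on}\quad \Omega=\{X\in E_n\mid h_j(X)\le0,\ 1\le j\le N_1\},$$
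where $N\ge1$ and $N_1\ge0$. Denote by $\mathcal K(n,N,N_1)$ the class of such problems in which all the functions are continuously differentiable on $E_n$, the $f_i$ are strictly convex, the $h_j$ are convex and satisfy Slater's condition, and the sets $\{X\in\Omega\mid\varphi(X)\le c\}$ are bounded. Each of these problems has a unique minimum point.

Call $f_i$ *active* at $X$ if $f_i(X)=\varphi(X)$, and $h_j$ active if $h_j(X)=0$. As in Dem'yanov's note ($^1$), $L(X)$ is the convex hull of the gradients of the active $f_i$, and $\Gamma^+(X)$ is the cone generated by the antigradients of the active $h_j$.

These two sets determine whether $X$ is stationary, and they determine the direction of steepest descent. The method of ($^1$) departs from that direction in two ways. It enlarges both sets by means of tolerances $\varepsilon,\mu$, and it tilts the resulting direction. We ask when a tilt alone can do the work of the tolerances.

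Let $T(X,g)$ be the minimum point of $\varphi$ on the feasible part of the ray $X+tg$, $t\ge0$. A *local rule* is any map $G$ assigning a unit vector to each pair $(L,\Gamma^+)$. Neither continuity nor measurability is required. The rule is *reliable* on a class if, for every problem of the class and every $X_1\in\Omega$, the sequence
$$X_{k+1}=T(X_k,g_k),\qquad g_k=G\big(L(X_k),\Gamma^+(X_k)\big),\tag{1}$$
converges to the minimum point.

Convergence to a nonstationary point was exhibited for particular methods in ($^{2-5}$). On the other hand, for one smooth function under regular linear constraints, Rosen's method converges without enlarging the active set ($^6$). The following theorem concerns all local rules at once.

**Theorem 1.** *For a reliable local rule on $\mathcal K(n,N,N_1)$ to exist, it is necessary and sufficient that*
$$N+N_1\le2,\qquad\text{or}\qquad n=1,\qquad\text{or}\qquad n=2,\ N=1 .$$

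The rule is constructed in 2°, and in 3° we show that its combinatorial structure is forced. Necessity is proved in 4° and 5°.

We shall use three elementary properties of the line search. All derivatives in them are taken along $g$.

(A) At $T(X,g)$ some active function has a nonnegative derivative.

(B) Let $X'=X+tg\in\Omega$, $t>0$. If an active $f_i$ has derivative zero at $X'$, then $X'=T(X,g)$. The same holds if at $X'$ an active $f_i$ has a negative derivative and another active function has a positive one.

(C) If a strictly convex function is active at $X$ and has a nonnegative derivative there, then $T(X,g)=X$.

**2°.** Call $X$ *simple* if $L(X)$ consists of one vector $a$ and $\Gamma^+(X)=\{0\}$. We write $G(a)$ for the direction at such a point.

For any $X\in\Omega$, let $C(X)$ be the convex hull of $L(X)$ and the unit vectors of $-\Gamma^+(X)$. Let $v$ be the point of $C(X)$ nearest to the origin. At nonsimple points we put $G=-v/\|v\|$, so that $(c,G)\le-\|v\|$ for $c\in C(X)$. This is a direction of Zoutendijk's type ($^7$) with zero tolerance. If $v=0$, the point is optimal and the direction is immaterial. For $n=1$ this formula, used at all points, gives the solution in one step. From now on $n\ge2$.

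At simple points we require that, for some $\sigma\in(0,1]$ and all $a,b\ne0$,
$$(a,G(a))\le-\sigma\|a\|,\qquad \max\left\{\frac{|(b,G(a))|}{\|b\|},\ \frac{|(a,G(b))|}{\|a\|}\right\}\ge\sigma.\tag{2}$$
The antigradient violates the second inequality when $a\perp b$. To satisfy it we use a tournament, that is, a complete graph with every edge oriented.

The *Schütte number* $s(k)$ is the least order of a tournament in which, for every set of at most $k$ vertices, some other vertex beats all of them. Erdős ($^8$) proved that it is finite and is $O(k^22^k)$. It is also known ($^{8,9}$) that
$$s(1)=3,\qquad s(2)=7,\qquad s(3)=19,\qquad s(k)\ge(k+2)2^{k-1}-1 .$$

Take such a tournament on $s(n-1)$ vertices. Attach to its vertices unit vectors $e_j$, any $n$ of which are linearly independent. By compactness of the sphere, there is $\sigma\in(0,1]$ such that for every $a\neq0$ the set
$$S(a)=\{j\mid |(a,e_j)|<\sigma\|a\|\}$$
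has at most $n-1$ elements. Let $i(a)\notin S(a)$ be the first vertex that beats all of $S(a)$, and put
$$G(a)=-\operatorname{sign}(a,e_{i(a)})\,e_{i(a)}.\tag{3}$$
The first inequality in (2) holds because $i(a)\notin S(a)$. If the second failed, we would have $i(a)\in S(b)$ and $i(b)\in S(a)$, and each of these two vertices would beat the other. Thus (3) satisfies (2).

**Theorem 2.** *Let the rule be defined as above at nonsimple points and satisfy (2). Then it is reliable on $\mathcal K(n,N,N_1)$ if $N+N_1\le2$, and also if $n=2$, $N=1$.*

*If $N=2$, $N_1=0$, and the $f_i$ are strongly convex with constant $m$ and have $M$-Lipschitz gradients, then $\Delta_k=\varphi(X_k)-\min\varphi$ satisfies*
$$\Delta_{k+3}\le\Big(1+\frac{\sigma^2m^2}{2M^2}\Big)^{-1}\Delta_k\qquad(k\ge1).$$

*Proof.* Whatever the directions,
$$\|X_{k+1}-X_k\|\to0.\tag{4}$$
Otherwise, along a subsequence, $X_k\to Y$ and $X_{k+1}\to Y'\ne Y$, with $\varphi(Y)=\varphi(Y')$. Exactness of the search gives $\varphi((Y+Y')/2)\ge\varphi(Y')$, contrary to strict convexity.

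Next, let $X_k,X_{k+1},X_{k+2}$ be simple and nonoptimal, with gradients $a_k,a_{k+1},a_{k+2}$. Then $(a_{k+1},g_k)=(a_{k+2},g_{k+1})=0$. By (2),
$$|(a_k,g_k)|\ge\sigma\|a_k\|,\qquad |(a_{k+1},g_{k+1})|\ge\sigma\|a_{k+1}\|,\qquad |(a_k,g_{k+1})|\ge\sigma\|a_k\|.$$
Consequently
$$\|a_i-a_j\|\ge\sigma\|a_i\|\qquad(k\le i<j\le k+2).\tag{5}$$

For reliability it suffices to exclude $\lim\varphi(X_k)>\min_\Omega\varphi$. Suppose this inequality holds. Choose a ball in $\Omega$, with center $Y_0$ and radius $\rho$, such that $\varphi(Y_0)\le\lim\varphi(X_k)-\rho$. By convexity, $(c,Y_0-X_k)\le-\rho$ for all $c\in C(X_k)$. The $X_k$ are bounded, so all these $c$ have norm at least some $\kappa>0$. Hence $(c,g_k)\le-\sigma\kappa$ on $C(X_k)$.

By (A), there is a vector $c_{k+1}$ with $(c_{k+1},g_k)\ge0$ which is the gradient of an active $f_i$, or the normalized gradient of an active $h_j$, at $X_{k+1}$. Therefore
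$$\operatorname{dist}(c_{k+1},C(X_k))\ge\sigma\kappa.\tag{6}$$

Let $N+N_1\le2$. At a nonsimple point every function of the problem is active. The gradients $\nabla f_i$ are uniformly continuous on bounded sets, and so is $\nabla h_j/\|\nabla h_j\|$ on bounded parts of $\{h_j=0\}$. Thus (4) and (6) force $X_k$ to be simple for all large $k$. But two of the three vectors in (5) are gradients of the same function, which contradicts (4).

Let $n=2$, $N=1$. By (4) and (6), for large $k$ the vectors $c_k,c_{k+1}$ are unit normals to $\Omega$ at $X_k,X_{k+1}$, at distance at least $\sigma\kappa$ from each other. Pass to a subsequence along which $X_k,X_{k+1}\to Y$. Since $\varphi$ decreases strictly, $f_1>f_1(Y)$ at all these points.

The normals to a plane convex curve have a single limit as the point approaches $Y$ from one side. Hence $Y$ is a corner of $\Omega$, and $X_k,X_{k+1}$ eventually lie on opposite sides of it. The derivative of $f_1$ at $Y$ is therefore nonnegative along both tangent rays. These rays generate the tangent cone, so $Y$ is optimal, a contradiction.

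It remains to prove the estimate, and we may assume $\Delta_{k+3}>0$. Strong convexity gives $\|c\|^2\ge2m\Delta_i$ for $c\in L(X_i)$. If some $X_i$ with $k\le i\le k+2$ is nonsimple, both functions are active there, and
$$\Delta_k-\Delta_{k+3}\ge\Delta_i-\Delta_{i+1}\ge\frac{\|v\|^2}{2M}\ge\frac mM\Delta_{k+3}.$$
Otherwise apply (5) to two gradients of the same function. Since $\Delta_l-\Delta_{l+1}\ge\frac m2\|X_{l+1}-X_l\|^2$ for every $l$,
$$2m\sigma^2\Delta_{k+3}\le\sigma^2\|a_i\|^2\le M^2\|X_i-X_j\|^2\le\frac{4M^2}{m}(\Delta_k-\Delta_{k+3}).$$
The estimate follows in both cases. ∎

**3°.** The rule (3) is discontinuous and uses exponentially many lines. The next lemma accounts for both features.

**Lemma 1.** *Let $(a,g)<0$, $(b,g')<0$ and $(a,g')=(b,g)=0$. Suppose that the sets $\{t\mid G(ta)=g\}$ and $\{t\mid G(tb)=g'\}$ are dense near $t=1$. Then $G$ is not reliable on $\mathcal K(n,2,0)$.*

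*Proof.* Use the linear coordinates $x=(a,X)$, $y=(b,X)$ and $z\in E_{n-2}$, where the forms $z$ vanish on $g$ and $g'$. Motion along $g$ lowers $x$, motion along $g'$ lowers $y$, and neither changes the other coordinates. Put
$$f_1=P(x)+(y-x/2)^2+\|z\|^2,\qquad f_2=Q(y)+(x-y/2)^2+\|z\|^2 .$$
Here $P$ and $Q$ have the form $t+t^2/2+\sum_k\gamma_k(t-2^{-k})\chi_k(t)$, where the smooth cutoffs $\chi_k$ have disjoint supports in $(0,\infty)$ and equal 1 near $2^{-k}$. By density we can arrange that $G(P'(t)a)=g$ and $G(Q'(t)b)=g'$ for all small $t=2^{-k}$, with coefficients so small that $P,Q\in C^\infty$ and $P'',Q''\ge1/2$. Then $f_1,f_2$ are strongly convex.

For these $t$, at the point $A(t)=(t,t/2,0)$,
$$f_1-f_2=t/2-3t^2/16>0,\qquad\nabla f_1=P'(t)a .$$
Symmetrically, at $B(t)=(t/2,t,0)$ only $f_2$ is active, with gradient $Q'(t)b$. By (B), the process runs through $A(t),B(t/2),A(t/4),\dots$ and converges to the origin. There $g+g'$ is a descent direction. ∎

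Taking $a,b$ orthonormal shows that steepest descent is not reliable on $\mathcal K(n,2,0)$.

**Theorem 3.** a) *For $n\ge2$, the least number of lines through the origin that contain all the vectors $G(a)$, $a\ne0$, taken over all rules reliable on $\mathcal K(n,2,0)$, is exactly $s(n-1)$.*

b) *For $n\ge2$, a rule reliable on $\mathcal K(n,2,0)$ for which $G(a)$ is a continuous function of $a/\|a\|$ exists if and only if $n=2$.*

*Proof.* Every reliable rule has $(a,G(a))<0$. Otherwise, by (C), it stays at the origin for $f_1=(a,X)+\|X\|^2$, $f_2=f_1-1$.

a) The rule (3) uses at most $s(n-1)$ lines. Conversely, let a reliable rule use the lines $\ell_1,\dots,\ell_s$. Write $i\to j$ if there are a nonzero $a\perp\ell_j$ and a unit vector $g\in\ell_i$ such that $\{t\mid G(ta)=g\}$ is dense near 1. There are no loops, since $(a,g)<0$. By Lemma 1, $i\to j$ and $j\to i$ cannot both hold.

Given at most $n-1$ of the lines, take a ray orthogonal to all of them. The rule takes finitely many values on this ray, so one value is taken on a set dense in some interval. The corresponding index $i$ satisfies $i\to j$ for each of the given lines. Orienting the remaining pairs arbitrarily, we obtain a tournament with Schütte's property. Hence $s\ge s(n-1)$.

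b) For $n=2$, rotate the normalized antigradient through a fixed angle $\vartheta\in(0,\pi/2)$. If $\psi$ is the angle from $a$ to $b$, the two quotients in (2) are $|\cos(\psi\mp\vartheta)|$. They never vanish together, so Theorem 2 applies.

Let $n\ge3$, and let $G$ be reliable and continuous in $a/\|a\|$. For unit $a,b$ put $\Phi(a,b)=(b,G(a))$ and $\Phi^*(a,b)=\Phi(b,a)$. The compact set $\{\Phi=0\}$ is connected, because it projects onto the sphere with fibers that are spheres of dimension $n-2\ge1$.

Both functions are negative when $b=a$ and positive when $b=-a$. A path joining two such pairs contains a point where $\max(\Phi,\Phi^*)=0$ and a point where $\min(\Phi,\Phi^*)=0$. Interchanging $a$ and $b$ at these points if necessary, we find in $\{\Phi=0\}$ a point with $\Phi^*\le0$ and a point with $\Phi^*\ge0$. Hence $\Phi$ and $\Phi^*$ have a common zero, contrary to Lemma 1. ∎

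Thus in dimensions 2, 3 and 4 exactly 3, 7 and 19 lines are needed.

**4°.** We turn to necessity in Theorem 1. The problem will be built while the method runs, as with the resisting oracles of ($^{10}$).

Let $\mathcal F$ be the Fréchet space of $C^\infty$ functions on $E_n$ whose derivatives of each order $k\ge2$ are bounded, with the norms
$$|u(0)|+\|\nabla u(0)\|+\sum_{2\le k\le l}\sup\|D^ku\|,\qquad l\ge2.$$
The map $(X,u)\mapsto u(X+\cdot)$ is continuous. Let $\chi$ be a compactly supported cutoff equal to 1 near $X$ and to 0 near finitely many other given points. If $w$ is sufficiently close to $u(X+\cdot)$, then
$$u+\chi\cdot\big(w(\cdot-X)-u\big)\tag{7}$$
is as close to $u$ as we please. It coincides with $w(\cdot-X)$ near $X$ and with $u$ near the given points.

We make such changes at a sequence of distinct points, each time leaving the functions unchanged near the earlier points. The sizes of the changes are taken summable, with a small sum, in a complete metric of $\mathcal F$. The limit then lies in a prescribed neighborhood of the initial function. At each of the points it has the Taylor coefficients that were set there.

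We shall work with three functions $u_1,u_2,u_3$ in the unit ball. Any further $f_i$ is taken to be one of the objective functions minus 1, and any further $h_j$ to be $\|X\|^2-4$. These are never active in that ball.

For $n\ge3$ the rule may even use higher derivatives and offer several directions.

**Theorem 4.** *Let $n\ge3$, $N+N_1\ge3$ and $\theta>0$. Let $\mathcal G(X)$ be a finite set of unit vectors determined by the indices of the functions active at $X$ and their Taylor coefficients at $X$. Then there are a problem in $\mathcal K(n,N,N_1)$ with strongly convex $C^\infty$ data and a nonoptimal $X_1\in\Omega$ such that every sequence $X_{k+1}=T(X_k,g_k)$, $g_k\in\mathcal G(X_k)$, satisfies*
$$\varphi(X_1)-\varphi(X_k)\le\theta\big(\varphi(X_1)-\min_\Omega\varphi\big)\qquad(k\ge1).$$

*Proof.* Put $p=\min(N,3)$. The $u_i$ with $i\le p$ are objective functions, and the others are constraints. By a *pair* we mean a two-element set $I\subset\{1,2,3\}$ containing an index at most $p$. Let $\mathcal Z\subset\mathcal F^3$ be the closed subspace given by
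$$u_1(0)=\dots=u_p(0),\qquad u_i(0)=0\quad(i>p),\qquad\sum_i\nabla u_i(0)=0 .$$
Let $\mathcal F_I$ be the space of $(u_i)_{i\in I}$ subject to the same conditions on the values at 0. The projection $\mathcal Z\to\mathcal F_I$ is linear, continuous and onto, hence open.

Call an element of $\mathcal F_I$ *$\eta$-good* if the following holds for each direction assigned to its Taylor coefficients at 0: either one of the two derivatives along it is nonnegative, or both are at most $-\eta$. Every element is $\eta$-good for some $\eta>0$.

Apply Baire's theorem to the open subset of $\mathcal Z$ where $\sup\|D^2u_i-\mathrm{Id}\|<1/2$ for all $i$. It gives $\eta>0$ and a nonempty open subset $W$ in which the triples having all their pairs $\eta$-good are dense. Hence $\eta$-good elements are dense in each projection $W_I$ of $W$, and $W_I$ is open.

Fix $(v_1,v_2,v_3)\in W$, and put $a_i=\nabla v_i(0)$, $c=v_1(0)$. Since $\sum a_i=0$ and $n\ge3$, there is a unit vector $e$ orthogonal to all the $a_i$. Put $u_i^0=v_i+\delta(e,\cdot)$, with $0<\delta\le\min(1,\eta/12)$ so small that the pairs of $u^0$ remain in the $W_I$.

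Choose $r\in(0,1)$ and a neighborhood $\mathcal U$ of $u^0$ in $\mathcal F^3$ in which the bound on the Hessians persists and such that, for $u\in\mathcal U$ and $\|X\|\le r$:

* $\|\nabla u_i(X)-a_i\|\le\eta/4$ for all $i$;
* $(u_i(X+\cdot))_{i\in I}$ lies in $W_I$ whenever it lies in $\mathcal F_I$.

Take $\tau>0$ with $20\tau<\eta r$ and $10\tau\le\theta(\delta^2/3-9\tau)$. Shrink $\mathcal U$ so that $|u_i-u_i^0|\le\tau$ on the unit ball.

At $-\frac23\delta e$ we have $u_i\le v_i(0)-\delta^2/3+\tau$. Thus Slater's condition holds and $\min_\Omega\varphi\le c-\delta^2/3+\tau$. For feasible $X$ in the unit ball, convexity gives
$$p\,\varphi(X)\ge\sum_iu_i(X)\ge pc-3\delta\|X\|-3\tau,$$
so that $\varphi(X)\ge c-\frac\eta4\|X\|-3\tau$. On the set
$$\Omega_0=\{X\in\Omega\mid\|X\|\le r,\ \varphi(X)+\tfrac\eta2\|X\|<c+2\tau\}$$
we therefore have $\|X\|<20\tau/\eta<r$ and $c-8\tau<\varphi<c+2\tau$. It suffices to keep all the sequences in $\Omega_0$. (A similar comparison of the decrease with the distance traveled is made for the gradient method in ($^5$).)

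Suppose that the functions of a pair $I$ are active at $X\in\Omega_0$. To *mark* $X$, first lower the third function slightly near $X$, so that it is inactive. Then, by a much smaller change (7), give the pair the Taylor coefficients of an $\eta$-good element. The point stays in $\Omega_0$, with exactly the pair $I$ active. Begin with $u=u^0$ and mark $X_1=0$.

Let $X$ be marked with the pair $I$, let $l$ be the third index, and let $g\in\mathcal G(X)$. Either $T(X,g)=X$ by (C), or $(a_i,g)\le-3\eta/4$ for both $i\in I$, in which case $(a_l,g)\ge3\eta/2$. In the second case, throughout the ball of radius $r$ and for all $u\in\mathcal U$,
$$(\nabla u_i,g)\le-\eta/2\quad(i\in I),\qquad(\nabla u_l,g)>0 .$$
Move along $g$. As long as $u_l$ is inactive, the point is feasible and $\varphi+\frac\eta2\|\cdot\|$ does not increase. The point thus stays in $\Omega_0$ and cannot reach the sphere of radius $r$.

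Hence $u_l$ becomes active at some $X'\in\Omega_0$, together with an objective function $u_i$, $i\in I$. Mark $X'$ with the pair $\{i,l\}$. If $X'$ is already marked, this is already its pair, and no change is made. By (B), $X'=T(X,g)$, and this remains true after all later changes and in the limit.

Treat the countably many choices of $X$ and $g$ in the order in which they arise. For the limit problem, every step from a marked point leads to a marked point, and all marked points lie in $\Omega_0$. ∎

**5°.** There remains the case $n=2$, $N\ge2$, $N+N_1\ge3$, where the vector $e$ need not exist. Suppose that $G$ is reliable. Now $u_2,u_3$ will be objective functions, while $u_1$ is an objective function if $N\ge3$ and a constraint if $N=2$.

For independent $a,b$, write $[a,b]\in GL_2$ for the matrix with these columns. Let $G(a,b)$ be the direction assigned to $L=\operatorname{co}\{a,b\}$, $\Gamma^+=\{0\}$. For $N=2$, let $G'(a,b)$ be the direction assigned to $L=\{b\}$, $\Gamma^+=\{-ta\mid t\ge0\}$. These directions have negative products with both $a$ and $b$. Otherwise the process stays at the nonoptimal origin for the functions $(a,X)+\|X\|^2$ and $(b,X)+\|X\|^2$.

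Put
$$F_\eta=\{[a,b]\mid(a,G(a,b))\le(b,G(a,b))\le-\eta\},\qquad D=\bigcup_{\eta>0}\operatorname{int}\overline{F_\eta},$$
with closures taken in $GL_2$. Let $D^*$ be $D$ with the columns interchanged. By Baire's theorem $D\cup D^*$ is dense, so $D$ is nonempty. For $N=2$, let $F'_\eta$ be the set of $[a,b]$ for which both products with $G'(a,b)$ are at most $-\eta$. The set $D'=\bigcup_\eta\operatorname{int}\overline{F'_\eta}$ is likewise dense.

**Lemma 2.** *Let $a_1,a_3$ be independent, let $a_2=\alpha a_1+\beta a_3$ with $\alpha,\beta>1$, and let $[a_3,a_2]\in D$. Then neither of the following is possible:*

(i) *$N\ge3$ and $[a_1,a_2]\in D$;*

(ii) *$N=2$ and, for some $\eta$, $[a_1,a_2]\in\operatorname{int}\overline{F'_\eta}$ and $\|a_1+a_3\|\le\eta/2$.*

*Proof.* Suppose (i) or (ii) holds. Put $\xi_i=(a_i,X)$ and begin with
$$u_1=\xi_1+\|X\|^2,\qquad u_2=\xi_2+2\|X\|^2,\qquad u_3=\xi_3+\|X\|^2 .$$
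We work in a small ball $\|X\|\le r$ and allow small changes (7) that preserve the values and gradients at 0. The constants below are uniform over these changes, and $u_2-u_1$, $u_2-u_3$ remain strictly convex.

Let $\{i,l\}=\{1,3\}$. A feasible point has *type $i$* if exactly $u_i$ and $u_2$ are active there. For each $i$ the hypotheses supply a set $F_\eta$ or $F'_\eta$ that is dense near $[a_i,a_2]$. Call a point of type $i$ *good* if $[\nabla u_i,\nabla u_2]$ belongs to that set.

If $(a_i,g)\le(a_2,g)\le-\eta$, then $\alpha,\beta>1$ implies $(a_l,g)>0$. In case (ii), $(a_1,g)\le-\eta$ implies $(a_3,g)\ge\eta/2$ for unit $g$. By compactness there is thus $\gamma>0$ such that the direction $g$ chosen at any good point of type $i$ satisfies
$$(\nabla u_2,g)\le-\gamma,\qquad(\nabla u_l,g)\ge\gamma$$
throughout the ball.

Along the open ray, within the ball, $u_i$ is inactive. If it is an objective function, this holds because $u_2-u_i$ is strictly convex and starts with a nonnegative derivative. If it is a constraint, it decreases along the ray. So the step from a good point $X$ of type $i$ ends at a point of type $l$ and has length at most $C_0\|X\|$ for a constant $C_0$, provided $(1+C_0)\|X\|<r$.

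The forms $\xi_1,\xi_2,\xi_3-\xi_2$ are simultaneously nonpositive only at 0. Indeed, then $\xi_2=\alpha\xi_1+\beta\xi_3\le\beta\xi_2$, which gives $\xi_2=0$ and then $\xi_1=\xi_3=0$. Hence $\max(u_1,u_2,u_3-u_2)\ge c_0\|X\|$ in the ball, for some $c_0>0$. At points of either type this means
$$\varphi(X)\ge c_0\|X\|.\tag{8}$$

Points of type 3 exist arbitrarily near 0, since the maps $(u_3-u_2,\,u_1-u_2)$ and $(u_3-u_2,\,u_1)$ are nonsingular at 0. Start at one with $(1+C_0)\varphi(X_1)<c_0r$. At each iterate, alter the two active gradients slightly, keeping the values, so that the point becomes good. By (B), the earlier steps are preserved.

By (8) and the decrease of $\varphi$, the process never leaves the ball. For the limit problem, therefore, $\varphi(X_k)\ge0$ for all $k$. Yet all three functions are negative near 0 along any direction with $\xi_1,\xi_3<0$. This contradicts reliability. ∎

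Let $N=2$. Choose $[a_3,a_2]\in D$ with $[-a_3,a_2]\in D'$, and put $a_1=-a_3+\delta a_2$. For small $\delta>0$ we obtain (ii) with $\alpha=\beta=1/\delta$, a contradiction.

Let $N\ge3$. We first show that, on a dense set of pairs of gradients, the rule must always turn to the same side. By Lemma 2, the open set $DA$ is disjoint from $D^*$ for every matrix
$$A=A(d,t)=\begin{pmatrix}0&-d\\1&t\end{pmatrix},\qquad0<t<1,\quad d>t$$
(take $t=1/\beta$, $d=\alpha/\beta$). Hence $\overline DA\subset\overline D$.

The matrix $A_0=A(1,2\cos\frac{2\pi}5)$ is of this kind, and $A_0^5=\mathrm{Id}$. The products
$$A(d,t)A(d',t')=\begin{pmatrix}-d&-dt'\\t&tt'-d'\end{pmatrix}$$
fill a neighborhood of $A_0^2$, so products of five factors fill a neighborhood of the identity. The group of matrices with positive determinant is connected, so all its elements are products of such factors. Therefore $\overline D$ contains a whole component of $GL_2$, and $F=\bigcup_\eta F_\eta$ is dense in that component. Choose an orthonormal basis $e_1,e_2$ in which it is the component $\det<0$.

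We now show that a rule with this property fails on two functions. Choose successively $[a_k,b_k]\in F$ of the form
$$a_k=\lambda_k(p_ke_1+e_2),\qquad b_k=\mu_k(p_k'e_1+e_2),$$
$$1<\lambda_k<\mu_k<1+2^{-k},\qquad0<\frac{\mu_k(p'_k-p_k)}{\mu_k-\lambda_k}<2^{-k}.$$
The inequalities $(a_k,g)\le(b_k,g)<0$ show that $g=G(a_k,b_k)$ is a positive multiple of $e_1-q_ke_2$, where $p'_k<q_k<p_k+2^{-k}$. For each pair after the first we require also
$$q_k-\tfrac14(q_k-p'_k)<p_{k+1}<q_k<p'_{k+1}.\tag{9}$$
These conditions define a nonempty open set of matrices with negative determinant, so the choice is possible. The sequences $p_k,p'_k,q_k$ increase to a common limit $q$.

Put $X_1=0$, $c_1=0$, and
$$X_{k+1}=X_k+2^{-k}(e_1-q_ke_2),\qquad c_{k+1}=c_k-2^{-k-1}(q_k-p'_k).$$
Denote the limits by $X_\infty$, $c_\infty$ and $a_\infty=b_\infty=qe_1+e_2$. For distinct $j,k\in\{1,2,\dots,\infty\}$ and $w\in\{a_k,b_k\}$ we claim that
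$$c_j>c_k+(w,X_j-X_k).\tag{10}$$
Write $w=\nu(\zeta e_1+e_2)$, where $1\le\nu\le2$. The increment of $c_i-(w,X_i)$ from $i$ to $i+1$ equals
$$2^{-i}\big[\nu(q_i-\zeta)-\tfrac12(q_i-p'_i)\big].$$
For $i\ge k$ it is positive, because $\zeta\le p'_i$. For $i<k$ it is negative by (9), because $\zeta\ge p_{i+1}$. This proves (10).

We finish by convex interpolation, a device also used for counterexamples in ($^{11}$). We need the following theorem of Azagra and Mudarra ($^{12}$). Let a function $c$ and a continuous vector field $a$ be given on a compact subset of $E_n$. Suppose that $c(X)\ge c(Y)+(a(Y),X-Y)$ there, with equality only when $a(X)=a(Y)$. Then $c$ extends to a convex $C^1$ function on $E_n$ whose gradient on the set is $a$.

To obtain strict convexity, put
$$\omega=\sum_{l\ge1}\varepsilon_l\omega_l,\qquad\omega_l(X)=\big(\max\{0,\|X-X_\infty\|^2-l^{-2}\}\big)^2,\qquad0<\varepsilon_l\le2^{-l}.$$
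This function is $C^1$, strictly convex and of quartic growth. For fixed $l$, the quantities $\omega_l(X_j)-\omega_l(X_k)-(\nabla\omega_l(X_k),X_j-X_k)$ are bounded, and they vanish unless $j$ or $k$ belongs to a certain finite set of integers. For such $j,k$ the gaps in (10) have a positive lower bound, by compactness.

We may therefore choose $\varepsilon_l$ so that subtracting the values and gradients of $\varepsilon_l\omega_l$ uses at most the fraction $2^{-l-1}$ of each gap. Then (10) survives the subtraction of $\omega$. Extend the two reduced sets of data and add $\omega$ back. We obtain strictly convex $C^1$ functions $f_1,f_2$ with bounded level sets and
$$f_1(X_k)=f_2(X_k)=c_k,\qquad\nabla f_1(X_k)=a_k,\qquad\nabla f_2(X_k)=b_k\qquad(k\le\infty).$$

Take the other $f_i$ equal to $f_1-1$, and let the constraints, if any, describe a large ball. By (9), at $X_{k+1}$ the function $f_1$ decreases and $f_2$ increases along $e_1-q_ke_2$. By (B), $\{X_k\}$ is the sequence (1). Its limit is an interior point at which $\nabla\varphi=qe_1+e_2\ne0$. This contradiction completes the proof of Theorem 1. ∎

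**Remark 1.** Finiteness in Theorem 4 is essential, for a reason familiar from direct search ($^{13}$). Let the unit vectors $d_k$ visit every nonempty open subset of the sphere with bounded gaps. For example, index a dense sequence by the exponent of 2 in $k$. Then the directions $g_k=d_k$ solve every problem of $\mathcal K(n,N,N_1)$.

Indeed, by (4) the iterates stay near a nonoptimal limit point $Y$ for arbitrarily many consecutive steps. One of these steps uses a direction from a fixed small cap on which all functions active at $Y$ have uniformly negative derivatives. This contradicts (A).

**Remark 2.** It is also essential that the rule does not read the coordinates of $X$. For $n\ge3$, the axiom of choice allows the step number to be stored in them.

Well-order the pairs $(X,U)$, where $U$ runs through a countable base of the sphere, so that each has fewer than continuum many predecessors. At the stage $(X,U)$, give $X$ the label 1 if it has none. Choose an open ray from $X$, with direction in $U$, that misses all labeled points. This is possible because they lie in fewer than continuum many two-dimensional planes through $X$. Give the points of this ray the label of $X$ plus one.

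At a nonoptimal point with label $k$, use one of its rays along which all active functions have negative derivatives, with direction within $1/k$ of $d_k$ when possible. The argument of Remark 1 then applies.

**Remark 3.** The constant $\sigma$ of the rule (3) depends on $n$, and we have not estimated it. The last example in 5° is only of class $C^1$. For $n=2$, $N\ge3$, $N_1=0$, we do not know whether a reliable local rule exists on the smaller class of strongly convex $C^\infty$ data.

## CITED LITERATURE

1. V. F. Dem'yanov, *On finding a minimax on a constrained set*, Dokl. Akad. Nauk SSSR (1970).
2. V. F. Dem'yanov, V. N. Malozemov, *On the theory of non-linear minimax problems*, Russian Math. Surveys, **26**, No. 3 (1971).
3. P. Wolfe, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop., **16** (1972); *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Study, **3** (1975).
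4. J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Springer, 1993.
5. A. Asl, M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions*, arXiv:1711.08517.
6. D.-Z. Du, X.-S. Zhang, *Global convergence of Rosen's gradient projection method*, Math. Programming, **44** (1989).
7. G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, 1960.
8. P. Erdős, *On a problem in graph theory*, Math. Gazette, **47** (1963).
9. E. Szekeres, G. Szekeres, *On a problem of Schütte and Erdős*, Math. Gazette, **49** (1965).
10. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
11. J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.
12. D. Azagra, C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc., **114** (2017).
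13. C. Audet, J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., **17** (2006).
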